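# The Computational Price of Dropping the Identification Condition in Profiled Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profiled transfer learning writes the target coefficient as a linear combination of $K$ source coefficients plus an $s$-sparse residual. To identify the weights, it requires the residual to be orthogonal to the sources. We ask what this condition contributes when only the target coefficient is of interest. Statistically it contributes nothing, because the minimax rate is the same without it. Computationally it is essential. With the condition, the minimax rate is attained in polynomial time. Without it, every polynomial-time estimator misses that rate by a power of the sample size, assuming exponential hardness of continuous learning with errors. This holds even with standard normal covariates and exactly known sources. We also construct a polynomial-time estimator that works for arbitrary sources. Under a planted vector hypothesis, it is optimal among efficient estimators, up to a factor $\sqrt{\log p}$, on a range of parameters where it is polynomially slower than the minimax rate.

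## 1. INTRODUCTION

Many regression problems have far more covariates than observations, and a coefficient vector too dense for the LASSO. Often, however, accurate models are available for several related problems. Transfer learning uses these source models to reduce the number of target observations needed.

Any such gain rests on an assumption linking the target to the sources. Li, Cai and Li (2022) assume that some sources are close to the target. Tripuraneni, Jin and Jordan (2021) assume a shared low dimensional subspace. Lin, Zhao, Wang and Wang (2024) introduced the more flexible *approximate-linear* assumption
$$\beta=Bw+\delta .$$
Here $\beta\in\mathbb R^p$ is the target coefficient, the $K$ columns of $B$ are the source coefficients, and $\delta$ is sparse. Their profiled transfer learning (PTL) estimator fits $w$ by least squares and then fits $\delta$ by the LASSO.

Their theory uses one further assumption, the *identification condition* $B^\top\Sigma\delta=0$, where $\Sigma$ is the covariance of the target covariates. It is introduced to make $(w,\delta)$ unique, and it looks like a normalization. It is in fact a strong restriction, because making $\delta$ orthogonal to $B$ generally destroys its sparsity. For instance, if all $K\times K$ minors of $\Sigma B$ are nonzero, the only $K$-sparse vector satisfying the condition is zero. Lin et al. (2024, Example 4) simulate a violation with encouraging results, but give no theory for that case.

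In this paper, we ask whether the condition is needed for estimating $\beta$. The answer has three parts.

1. The minimax rate does not depend on the condition. With the condition, PTL attains it. Without the condition, exhaustive search attains it, while PTL can be inconsistent.
2. Without the condition, every polynomial-time estimator loses a power of $n$. This is our main result. It assumes exponential hardness of the continuous learning with errors (CLWE) problem of Bruna et al. (2021).
3. A convex program, preceded by a simple peeling step, comes within a factor of order $K$ of the minimax rate for every $B$ when $p\ge n$. Under a second hardness hypothesis, its rate is the best possible in polynomial time, up to $\sqrt{\log p}$, on an open set of growth exponents.

The closest computational lower bounds concern sparse regression with ill-conditioned designs. Zhang, Wainwright and Jordan (2014) treat estimators with sparse output, and Gupte, Vafa and Vaikuntanathan (2024) give reductions from lattice problems. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) allow arbitrary output, under a conjecture on sparse principal components. Their difficulty is hidden in an unknown covariance. In our lower bounds the covariance is the identity, $B$ is given, and the output is arbitrary. We are not aware of an earlier published result of this kind.

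Several ideas in the proofs are borrowed. Lifting a hard problem to polynomial features, at the cost of a few exceptional points, comes from hardness results for halfspaces (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). A related device underlies the low rank plus sparse decompositions of Alman and Williams (2017). Our change of noise distribution follows the rejection kernels of Brennan, Bresler and Huleihel (2018) and the signed kernels of Lou, Bresler and Pananjady (2024). Leaving troublesome coordinates unpenalized is an idea of Kelner et al. (2023).

Section 2 describes the model and the estimator. Section 3 gives the upper bounds and the computational lower bounds, and Section 4 lists open problems. The paper is theoretical, and all proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_0$ for the usual vector norms and the support size, and $\|\cdot\|_{\rm op}$ for the operator norm. The column space of $B$ is $\mathrm{col}(B)$. For an index set $T$, the vector $v_T$ equals $v$ on $T$ and is zero elsewhere, and $\mathbb R^T$ is the space of such vectors. The relation $\lesssim$ hides a positive constant. Constants $c,C$ may change from line to line. The Hermite polynomials $H_k$ are defined by $e^{tz-t^2/2}=\sum_k t^kH_k(z)/k!$.

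## 2. TRANSFER LEARNING WITHOUT THE IDENTIFICATION CONDITION

### 2.1. Target and Source Models

We observe $Y=X\beta+\varepsilon\in\mathbb R^n$, where $X$ has independent rows with covariance $\Sigma$. To isolate the role of the identification condition, we take the source matrix $B\in\mathbb R^{p\times K}$ as known, with orthonormalized columns. Estimated sources are covered by Theorem 2. For lower bounds, knowing $B$ only helps the estimator, since source samples of any polynomial size can be simulated from it.

We compare the parameter space
$$\Theta(s,h)=\big\{(B,\beta):B^\top B=I_K,\ \beta=Bw+\delta,\ \|w\|\le2,\ \|\delta\|_0\le s,\ \|\delta\|_1\le h\big\}$$
with its subset $\Theta_0(s,h)$, in which $\delta$ must also satisfy $B^\top\Sigma\delta=0$.

The PTL estimator is $\hat\beta_{\rm ptl}=B\hat w+\hat\delta$. Here $\hat w$ is the least squares coefficient of $Y$ on $XB$, and $\hat\delta$ minimizes
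$$(2n)^{-1}\|Y-XB\hat w-X\delta\|^2+\lambda\|\delta\|_1 .$$
Outside $\Theta_0$, it can fail with one source and one nonzero residual coordinate.

**Proposition 1.** *Let $K=1$, let the entries of $X$ and $\varepsilon$ be independent $N(0,1)$, and let $n\to\infty$ with $p/n\to\infty$. There is $(B,\beta)\in\Theta(1,1)$ such that, with probability tending to one, $\|\hat\beta_{\rm ptl}-\beta\|^2\ge1/5$ for every $\lambda>0$.*

The proof is in Appendix A.

### 2.2. A Peeled Transfer Learning Estimator

PTL fails in Proposition 1 because its first step mistakes part of $\delta$ for a contribution of the sources. Such confusion arises on coordinates where $B$ has high leverage. We therefore remove these coordinates one at a time, leave them unpenalized, and fit $w$ and $\delta$ jointly. Let $B_j\in\mathbb R^K$ be the $j$th row of $B$, and put
$$M_T=n^{-1}I_K+\sum_{j\notin T}B_jB_j^\top .$$

> **Algorithm 1: Peeled transfer learning**
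>
> **Input:** $X,Y,B,s,h,\lambda$.
>
> *Step 1.* Start from $T=\emptyset$. While some $j\notin T$ has $B_j^\top M_T^{-1}B_j>1/(8s)$, add the smallest such $j$ to $T$. Let $N_B$ be the final size of $T$.
>
> *Step 2.* If $N_B>h\sqrt{n\log p}$, reset $T=\emptyset$.
>
> *Step 3.* Let $(\hat w,\hat\delta)$ minimize $(2n)^{-1}\|Y-X(Bw+\delta)\|^2+\lambda\|\delta_{T^c}\|_1$ subject to $\|\delta\|_1\le1$.
>
> **Output:** $\hat\beta_{\rm peel}=B\hat w+\hat\delta$.

Step 1 has at most $p$ iterations, and Step 3 is a convex quadratic program. The algorithm thus runs in polynomial time. It does not use $\Sigma$.

## 3. STATISTICAL AND COMPUTATIONAL PROPERTIES

### 3.1. Statistical Consistency

The upper bounds use the following conditions.

**(C1) (Gaussian Design)** The rows of $X$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$. The noise $\varepsilon\sim N(0,I_n)$ is independent of $X$.

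**(C2) (Divergence Rate)** We have $s\ge1$ and $K+s\log p\le c_1n$, for a sufficiently small constant $c_1$ depending on $C_0$. Moreover, $\sqrt{\log p/n}\le h\le1$.

The lower bound on $h$ only excludes residuals so small that they can be ignored. Throughout, $\lambda=C_\lambda\sqrt{\log p/n}$ for a sufficiently large constant $C_\lambda$. Define
$$\psi=\frac Kn+\min\Big\{\frac{s\log p}n,\ h\sqrt{\frac{\log p}n}\Big\}.$$

**Theorem 1.** *Assume (C1) and (C2). Each of the following holds with probability at least $1-C/p$.*

*(i) If $(B,\beta)\in\Theta_0(s,h)$, then $\|\hat\beta_{\rm ptl}-\beta\|^2\lesssim\psi$.*

*(ii) If $(B,\beta)\in\Theta(s,h)$, then $\|\hat\beta_{\rm ls}-\beta\|^2\lesssim\psi$. Here $\hat\beta_{\rm ls}$ is the least squares estimator over all $Bw+\delta$ with $\|\delta\|_0\le s$ and $\|\delta\|_1\le h$.*

The proof is in Appendix C. When $K+s\le\sqrt p$, the rate $\psi$ is also a minimax lower bound over $\Theta_0$. See Steps 2 and 3 in the proof of Theorem 2 of Lin et al. (2024), and Raskutti, Wainwright and Yu (2011). Hence $\Theta_0$ and $\Theta$ have the same minimax rate. For known sources and Gaussian designs, part (i) also removes the restriction $K=O(\log p)$ under which Lin et al. obtain optimality.

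The estimator in part (ii) searches over all supports. The next theorem gives a guarantee in polynomial time.

**Theorem 2.** *Assume (C1) and (C2). Let $B^\top B=I_K$ and $\beta=Bw+\delta+r$, where $\|\delta\|_0\le s$, $\|\delta\|_1\le h$ and $\|r\|\le1$. Then $N_B\le8sK\log(n+1)$, and with probability at least $1-C/p$,*
$$\|\hat\beta_{\rm peel}-\beta\|^2\lesssim\frac Kn+\min\Big\{\frac{s\log p+N_B}n,\ h\sqrt{\frac{\log p}n}\Big\}+\|r\|^2 .$$

The proof is in Appendix C. The vector $r$ allows the sources to be estimated from independent data. In that case the algorithm is run on an orthonormal basis for the estimates, and $r$ is the weighted sum of their errors.

The number $N_B$ is available before any target data are seen. If $N_B\lesssim K+s\log p$, the minimax rate is attained without the identification condition. In particular, $N_B=0$ when $\max_j\|B_j\|^2\le1/(8s)$.

For comparison, partialling out the transferred features leaves a covariance with $K$ null eigenvalues. For an unknown covariance with $K$ outlying eigenvalues, Kelner et al. (2024) obtain prediction error of order $(s^4+s^2K)\log p/n$. By using $B$, Theorem 2 gives at most $(sK\log n+s\log p)/n$.

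### 3.2. Computational Lower Bounds

We now show that some loss relative to $\psi$ is unavoidable. In this subsection (C1) holds with $\Sigma=I_p$. An estimator is *efficient* if it maps $(X,Y,B,s,h)$ to a vector in $\mathbb R^p$ in time polynomial in $n$ and $p$. It may be randomized, and its output need not have any structure. As is customary in statistical reductions, real arithmetic, elementary functions, and normal or uniform draws have unit cost.

A test *solves* a testing problem if its power exceeds its type I error by at least $1/2$ in all large dimensions.

In the CLWE problem, one may draw independent pairs $(x_j,\varphi_j)$, with $x_j\sim N(0,I_d)$ and $\varphi_j$ an angle. Under the null, $\varphi_j$ is uniform and independent of $x_j$. Under the alternative, there is a uniformly random unit vector $u$ such that
$$\varphi_j=2\pi\sqrt d\,x_j^\top u+e_j\pmod{2\pi},\qquad e_j\sim N(0,d^{-2}).$$

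**(H1) (Hardness of CLWE)** For some $c_0>0$, no test with running time $e^{c_0d}$ solves CLWE.

**(H1′) (Weaker Form)** For every $\eta>0$, no test with running time $\exp(d^{1-\eta})$ solves CLWE.

For these parameters, Bruna et al. (2021) give a polynomial-time quantum reduction to CLWE from worst-case lattice problems with polynomial approximation factors. Those problems are widely believed to need exponential time, and (H1) is the corresponding assumption for CLWE. Some discrete variants with small secrets and errors have slightly subexponential algorithms (Kirchner and Fouque, 2015; Gao, Han and Hu, 2026). Hypothesis (H1′) would survive even an algorithm for CLWE with running time $\exp(d/\log d)$.

**Theorem 3.** *Fix $a\ge1$ and $b\ge2a+4$. For each $K$, let $s=\lceil K^a\rceil$, $n=\lceil K^b\rceil$, $p=n^2$ and $h=1$. Let $\hat\beta$ be any efficient estimator.*

*(i) Under (H1), there is $c>0$ such that, for infinitely many $K$,*
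$$\sup_{(B,\beta)\in\Theta(s,h)}P\big(\|\hat\beta-\beta\|^2\ge n^c\psi\big)\ge\frac14 .$$

*(ii) Under (H1′), the same holds for every $\eta\in(0,1)$ with $n^c$ replaced by $\exp\{(\log n)^{1-\eta}\}$.*

The proof is in Appendix E. The exponent $c$ depends on $a$, $b$, $c_0$ and the exponent of the running time. These sequences satisfy (C2) for large $K$, so Theorem 1 applies to them. Thus one linear constraint on $\delta$, which leaves the minimax rate unchanged, decides whether that rate is computable.

The construction is as follows. Each CLWE sample indexes one *coordinate* of $\beta$. The sources are low degree monomials in $x_j$, and $\beta_j$ is nearly proportional to $\cos(2\pi\sqrt d\,x_j^\top u)$. A Taylor polynomial reproduces this cosine unless $|x_j^\top u|$ is large, and those rare coordinates form $\delta$. An estimator that exploits this structure would distinguish CLWE from noise.

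Theorem 3 does not determine the best efficient rate. We can do so on a range of parameters under a second hypothesis. For $L\ge2$, let $U$ take the values $1$, $-L$ and $2L$ with probabilities proportional to
$$1,\qquad \frac{4L^{-1}-L^{-3}}3,\qquad\frac{L^{-1}-L^{-3}}6 .$$
Direct calculation gives
$$EU=EU^3=0,\qquad v_L:=EU^2\in[L,3L],\qquad P(U\ne1)\le\frac3{2L}.\tag{3.1}$$

In the planted vector problem, one observes $x_1,\dots,x_m\in\mathbb R^K$. Under the null they are independent $N(0,I_K)$. Under the alternative, a uniformly random unit vector $u$ is drawn, and the component of each $x_j$ along $u$ is replaced by
$$x_j^\top u=(1-m^{-4})^{1/2}\,U_j/\sqrt{v_L}+m^{-2}\zeta_j .$$
The $U_j$ are copies of $U$, the $\zeta_j$ are $N(0,1)$, and all are independent.

**(H2) (Hardness of the Planted Vector Problem)** If $m\ge K$ and $mL^2\le K^{2-\eta}$ for a fixed $\eta>0$, no polynomial-time test solves this problem.

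This is a skewed version of the planted sparse vector conjecture, with the threshold that Mao and Wein (2021) found for the symmetric version. The noise $m^{-2}\zeta_j$ is far larger than known lattice reduction methods tolerate (Zadik et al., 2022). Since the skewed version is not standard, we prove the usual low degree evidence for it.

**Proposition 2.** *Under the parameter conditions of (H2), the projection of the likelihood ratio onto polynomials of degree at most $K^{\eta/3}$ has squared $L^2$ norm $1+o(1)$ under the null.*

**Theorem 4.** *Assume (H2). Fix $a\in(1/2,2)$, an exponent $\gamma$ with $\max(1,a)<\gamma<2(1+a)/3$, and $b\ge2\gamma$. Let $s=\lceil K^a\rceil$, $n=\lceil K^b\rceil$, $p=n^2$ and $h=K^\gamma/\sqrt n$. There is an absolute constant $c>0$ such that every efficient estimator satisfies, for infinitely many $K$,*
$$\sup_{(B,\beta)\in\Theta(s,h)}P\Big(\|\hat\beta-\beta\|^2\ge\frac{ch}{\sqrt n}\Big)\ge\frac14 .$$

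Both proofs are in Appendix F. For $a\in(1/2,2)$ and $0<\gamma\le b/2$, Theorems 2 and 4 give three cases.

**Case 1.** If $\gamma\le\max(1,a)$, the bound $K/n+h\sqrt{\log p/n}$ of Theorem 2 is within a factor of order $\sqrt{\log p}$ of $\psi$. Dropping the identification condition costs almost nothing.

**Case 2.** If $\max(1,a)<\gamma<2(1+a)/3$, the best efficient rate is $h/\sqrt n$, up to $\sqrt{\log p}$. Algorithm 1 attains it, although $\psi$ is polynomially smaller. The sparsity of $\delta$ gives an efficient estimator essentially no benefit beyond the bound on its $\ell_1$ norm. For example, take $h\asymp1$ and $K\asymp s\asymp n^{0.4}$. Up to logarithms, the best efficient rate is $n^{-0.6}$ with the condition and $n^{-0.5}$ without it.

**Case 3.** If $\gamma\ge2(1+a)/3$, a polynomial gap persists, because $\Theta(s,h)$ grows with $h$ while $\psi\le(K+s\log p)/n$. Here our upper and lower bounds do not match in general.

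## 4. CONCLUDING REMARKS

The identification condition of profiled transfer learning is unnecessary for the minimax rate. Under (H1), it cannot be dropped if that rate is to be reached in polynomial time. Algorithm 1 is a valid replacement when the condition is in doubt, and $N_B$ bounds its extra cost for the sources at hand.

Several questions remain open. First, we determine the best efficient rate only in Cases 1 and 2. For larger $h$, a gap remains between Theorem 2 and our lower bounds. Second, neither lower bound covers $s\le\sqrt K$. Lastly, both lower bounds are conditional, and it would be valuable to derive the sharp rate of Theorem 4 from a lattice assumption.

# Supplementary Materials

## Appendix A. Proof of Proposition 1

Let $\beta=\delta=(1,0,\dots,0)^\top$ and $w=0$. Let $B$ have first entry $2^{-1/2}$ and all other entries $\{2(p-1)\}^{-1/2}$. By the law of large numbers, $\hat w\to B^\top\beta=2^{-1/2}$ in probability.

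The columns of $X$ are almost surely in general position. Then, for every response and every $\lambda>0$, the LASSO solution is unique and has at most $n$ nonzero entries (Tibshirani, 2013). So at least $p-1-n$ coordinates have $\beta_j=\hat\delta_j=0$, and
$$\|\hat\beta_{\rm ptl}-\beta\|^2\ge\frac{\hat w^2(p-1-n)}{2(p-1)}\to\frac14 .\qquad\square$$

## Appendix B. Some Useful Lemmas for Theorems 1 and 2

Put $\lambda_0=\sqrt{\log p/n}$. For a subspace $W\subset\mathbb R^p$, define $|u|_W=\min_{y\in W}\|u-y\|_1$.

**Lemma 1.** *(Design and Noise Bounds) Assume (C1). Let $W$ be a fixed subspace of dimension $k$, with $k+\log p\le cn$ for a small enough $c$. With probability at least $1-C/p$, all $u\in\mathbb R^p$ satisfy*
$$\|u\|\le C\big(n^{-1/2}\|Xu\|+\lambda_0|u|_W\big),\tag{B.1}$$
$$n^{-1}|\varepsilon^\top Xu|\le Cn^{-1}\sqrt{k+\log p}\,\|Xu\|+C\lambda_0|u|_W.\tag{B.2}$$

*Proof.* Let $g\sim N(0,\Sigma)$. We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1 and Exercise 9.1.8). It states that, for any set $\mathcal A$ of unit vectors, with probability at least $1-2e^{-t^2}$,
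$$\sup_{u\in\mathcal A}\big|\|Xu\|-\sqrt n\|\Sigma^{1/2}u\|\big|\le C\Big(E\sup_{u\in\mathcal A}|g^\top u|+t\Big).$$
Take $\mathcal A=\{u:\|u\|=1,\ |u|_W\le c'/\lambda_0\}$, and let $P_W$ be the projection onto $W$. Since
$$|g^\top u|\le\|P_Wg\|\,\|u\|+\|(I-P_W)g\|_\infty|u|_W,$$
the expected supremum is at most $C(\sqrt k+c'\sqrt n)$. Take $t=c'\sqrt n$. For small $c$ and $c'$, we get $\|Xu\|\ge\frac12\sqrt{n/C_0}$ on $\mathcal A$. Unit vectors outside $\mathcal A$ satisfy $1\le\lambda_0|u|_W/c'$. This proves (B.1).

Let $\Pi$ be the projection onto $XW$. For any $y\in W$,
$$\varepsilon^\top Xu=(\Pi\varepsilon)^\top Xu+\varepsilon^\top(I-\Pi)X(u-y).$$
With probability at least $1-C/p$, all columns of $X$ have norm at most $C\sqrt n$. Given such an $X$, Gaussian tail bounds yield $\|\Pi\varepsilon\|^2\le C(k+\log p)$ and $\|X^\top(I-\Pi)\varepsilon\|_\infty\le C\sqrt{n\log p}$, with probability at least $1-C/p$. This proves (B.2). $\square$

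**Lemma 2.** *(Consequences of the Basic Inequality) Work on the event of Lemma 1. Let $\delta^\circ$ have support $S$ and $\|\delta^\circ\|_1\le h\le1$. Suppose $u,v\in\mathbb R^p$ and $f\in\mathbb R^n$ satisfy $u-v\in W$ and*
$$\frac{\|Xu\|^2}{2n}\le\frac{(f+\varepsilon)^\top Xu}n+\lambda\big(\|\delta^\circ\|_1-\|\delta^\circ+v\|_1\big).\tag{B.3}$$
*Suppose also that $\mathcal E:=(k+\log p+\|f\|^2)/n\lesssim1$. Then $\|u\|^2\lesssim\mathcal E+\lambda h$. If in addition*
$$\|v_S\|_1\le2\sqrt s\,(\|u\|+n^{-1/2})+\|v\|_1/8,\tag{B.4}$$
*then $\|u\|^2\lesssim\mathcal E+s\lambda^2$.*

*Proof.* We have $|u|_W\le\|v\|_1$. By (B.2) and the Cauchy–Schwarz inequality, the first term on the right of (B.3) is at most $\|Xu\|^2/(4n)+C\mathcal E+\lambda\|v\|_1/2$. Also,
$$\|v\|_1+\|\delta^\circ\|_1-\|\delta^\circ+v\|_1\le2\min(h,\|v_S\|_1).$$
Therefore
$$\frac{\|Xu\|^2}{4n}+\frac\lambda2\|v\|_1\le C\mathcal E+2\lambda\min(h,\|v_S\|_1).\tag{B.5}$$

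Put $\Lambda=\|Xu\|^2/n+\lambda\|v\|_1$. By (B.5), $\Lambda\lesssim\mathcal E+\lambda h\lesssim1$. By (B.1), $\|u\|^2\lesssim\Lambda+\Lambda^2\lesssim\Lambda$. This gives the first claim.

Under (B.4), the term $\lambda\|v\|_1/4$ can be absorbed into the left side of (B.5). Hence
$$\|u\|^2\lesssim\Lambda\lesssim\mathcal E+\lambda\sqrt s\,(\|u\|+n^{-1/2}).$$
Solving this quadratic inequality gives the second claim. $\square$

## Appendix C. Proofs of Theorems 1 and 2

Condition (C2) implies $\log p/n\le\min(s\lambda_0^2,h\lambda_0)$. Every event used below has probability at least $1-C/p$.

*Proof of Theorem 1(i).* Let $\Pi$ be the projection onto $\mathrm{col}(XB)$, and put
$$f=-XB(\hat w-w)=-\Pi(X\delta+\varepsilon).$$
By the identification condition and normality, $X\delta+\varepsilon$ is independent of $XB$. Its entries are independent centered normal variables with a common variance at most $C_0+1$. Hence $\|f\|^2\lesssim K+\log p$. Applying (B.1) with $W=\mathrm{col}(B)$ gives $\|B(\hat w-w)\|^2\lesssim(K+\log p)/n$.

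The profiled response is $X\delta+f+\varepsilon$. So (B.3) holds with $W=\{0\}$, $\delta^\circ=\delta$ and $u=v=\hat\delta-\delta$. Condition (B.4) follows from the Cauchy–Schwarz inequality. Lemma 2 gives $\|\hat\delta-\delta\|^2\lesssim\psi$. $\square$

*Proof of Theorem 1(ii).* The error $u=\hat\beta_{\rm ls}-\beta$ satisfies $\|Xu\|^2\le2\varepsilon^\top Xu$. With $W=\mathrm{col}(B)$, we have $|u|_W\le2h$. Lemma 1 then gives $\|u\|^2\lesssim(K+\log p)/n+h\lambda_0$.

Moreover, $u$ lies in one of at most $p^{2s}$ subspaces $W_S=\mathrm{col}(B)+\mathbb R^S$, each of dimension at most $K+2s$. On each of them, $\|Xu\|\ge c\sqrt n\|u\|$ except with probability $2e^{-cn}$. The projection of $\varepsilon$ onto $XW_S$ has squared norm at most $C(K+s\log p)$, except with probability $p^{-2s-1}$. A union bound and (C2) give $\|u\|^2\lesssim(K+s\log p)/n$. $\square$

*Proof of Theorem 2.*

*Step 1.* Adding $j$ to $T$ multiplies $\det M_T$ by $1-B_j^\top M_T^{-1}B_j\le e^{-1/(8s)}$. The determinant starts at $(1+1/n)^K$ and never falls below $n^{-K}$. Hence $N_B\le8sK\log(n+1)$.

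*Step 2.* Let $T$ be the set used in the convex program, and let $W=\mathrm{col}(B)+\mathbb R^T$. This subspace is nonrandom. Since $|T|\le nh\lambda_0\le\sqrt{c_1}\,n$, Lemma 1 applies to it. Put
$$u=\hat\beta_{\rm peel}-Bw-\delta,\qquad v=(\hat\delta-\delta)_{T^c},\qquad\delta^\circ=\delta_{T^c},\qquad f=Xr.$$
Then $u-v\in W$ and $\|f\|^2\lesssim n\|r\|^2$. Feasibility of $(w,\delta)$ gives (B.3). Lemma 2 yields
$$\|u\|^2\lesssim K/n+h\lambda_0+\|r\|^2 .$$
If $T$ was reset, the minimum in the theorem equals $h\lambda_0$, and we are done.

*Step 3.* Suppose $T$ was not reset. Let $A$ be $B$ with the rows in $T$ replaced by zero, and put $P=A(A^\top A+n^{-1}I)^{-1}A^\top$. This matrix is positive semidefinite, and its diagonal entries are at most $1/(8s)$. So all its entries are at most $1/(8s)$ in absolute value. The singular value decomposition gives $\|I-P\|_{\rm op}\le1$ and $\|(I-P)A\|_{\rm op}\le1/(2\sqrt n)$.

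Let $z=\hat w-w$. Then $\|z\|=\|Bz\|\le\|u\|+2$ and $v=u_{T^c}-Az$. Thus
$$v=Pv+(I-P)u_{T^c}-(I-P)Az,$$
and consequently
$$\|v_S\|_1\le\frac{\|v\|_1}8+\sqrt s\Big(\|u\|+\frac{\|u\|+2}{2\sqrt n}\Big).$$
This implies (B.4). Lemma 2 gives $\|u\|^2\lesssim(K+N_B+s\log p)/n+\|r\|^2$. Since $\hat\beta_{\rm peel}-\beta=u-r$, combining this with Step 2 completes the proof. $\square$

## Appendix D. Some Useful Lemmas for Theorems 3 and 4

**Lemma 3.** *(From Estimation to Testing) Let $K\le m\le n\le p$ with $m\to\infty$, let $\tau,h\in(0,1]$, and let $\kappa>0$ be constant. Suppose the input of a testing problem is transformed into $g,z\in\mathbb R^m$ and a matrix $G\in\mathbb R^{m\times K}$ of rank $K$, with the following properties.*

*(a) Under the null, the pairs $(g_j,z_j)$ are i.i.d. and independent of $G$. Moreover, $Eq(z_1)\le e^{-2\kappa}$, where*
$$q(z_1)=\sup_{y\in\mathbb R}E\big[e^{-(g_1-y)^2}\mid z_1\big].$$

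*(b) Under the alternative, there is a random vector $\mu$ such that the law of $(G,\mu,z)$ is within $o(1)$ in total variation of the law of $(G,\mu,\tau\mu+\xi)$. Here $\xi\sim N(0,I_m)$ is independent of $(G,\mu)$.*

*(c) Under the alternative, with probability $1-o(1)$, we have $\|\mu-g\|^2\le\kappa m/4$, $\|\mu\|^2\le4m$, and $\mu-\Delta\in\mathrm{col}(G)$ for some $\Delta$ with $\|\Delta\|_0\le s$ and $\tau\|\Delta\|_1\le3h\sqrt n$.*

*Suppose that an estimator satisfies, for $\Sigma=I_p$,*
$$\sup_{\Theta(s,h)}P\Big(\|\hat\beta-\beta\|^2\ge\frac{\kappa\tau^2m}{36n}\Big)\le\frac14.\tag{D.1}$$
*Then one call to it, plus time polynomial in $n$ and $p$, gives a test with type I error $o(1)$ and power at least $3/4-o(1)$.*

*Proof.* Let $B$ be an orthonormal basis of $\mathrm{col}(G)$, padded with $p-m$ zero rows. Draw a standard normal $n\times p$ matrix $X$, and let $X_1$ be its first $m$ columns. With probability at least $1-e^{-n/2}$ we have $\|X_1\|_{\rm op}\le3\sqrt n$. In that case draw
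$$Y\sim N\Big(\frac{X_1z}{3\sqrt n},\ I_n-\frac{X_1X_1^\top}{9n}\Big),$$
and otherwise set $Y=0$. Run the estimator, and let $\hat\mu$ be the first $m$ coordinates of $3\sqrt n\,\hat\beta/\tau$. Reject the null if $\|\hat\mu-g\|^2\le\kappa m$.

Under the null, $\hat\mu$ depends only on $(G,z)$ and independent randomness. Given these, the $g_j$ are independent, each with its conditional law given $z_j$. By Markov's inequality,
$$P(\|\hat\mu-g\|^2\le\kappa m)\le e^{\kappa m}\,E\prod_jq(z_j)\le e^{-\kappa m}.$$

Under the alternative, let $\beta$ be $\tau\mu/(3\sqrt n)$ padded with zeros. On the event in (c), $\beta=Bw+\delta$ with $\|\delta\|_0\le s$ and $\|\delta\|_1\le h$. Also $\|w\|\le\|\beta\|+h\le2$. So $(B,\beta)\in\Theta(s,h)$.

If $z$ were exactly $\tau\mu+\xi$, then $Y$ given $(G,\mu,X)$ would be $N(X\beta,I_n)$ whenever $\|X_1\|_{\rm op}\le3\sqrt n$. Hence (b) and (D.1) give $\|\hat\mu-\mu\|^2\le\kappa m/4$ with probability at least $3/4-o(1)$. By (c) and the triangle inequality, the test rejects with probability at least $3/4-o(1)$. $\square$

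**Lemma 4.** *(From a Noisy Angle to a Normal Mean) Let $d$ be large and $\tau=1/(10\sqrt d)$. There is a randomized map $\varphi\mapsto z$, with expected running time polynomial in $d$, that has two properties.*

*(i) If $\varphi=\vartheta+e$ modulo $2\pi$, with $\vartheta$ fixed and $e\sim N(0,d^{-2})$, then the law of $z$ is within $9e^{-d/4}$ of $N(\tau\cos\vartheta,1)$ in total variation.*

*(ii) If $\varphi$ is uniform, its conditional density given $z$ is at least half the uniform density.*

*Proof.* For $0\le k\le d$, define
$$V_k(\varphi)=2^{-k}\sum_{l=0}^k\binom kl e^{(k-2l)^2/(2d^2)}\cos\{(k-2l)\varphi\}.$$
Then $V_0=1$, $|V_k|\le e^{1/2}\le2$, and $EV_k(\vartheta+e)=\cos^k\vartheta$. Put
$$F(z,\varphi)=\sum_{k=0}^d\tau^kV_k(\varphi)H_k(z)/k! .$$
For $|z|\le\sqrt d$, the generating function gives
$$\sum_{k\ge1}\tau^k|H_k(z)|/k!\le e^{\tau|z|+\tau^2/2}-1\le1/8 .$$
So $F\in[3/4,5/4]$ there. Let $f_0$ be the standard normal density. Draw $z$ from the density
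$$f_0(z)F(z,\varphi)\,1\{|z|\le\sqrt d\}/N(\varphi),\tag{D.2}$$
where $N(\varphi)$ is the normalizing constant. Rejection sampling from $f_0$ succeeds with probability at least $1/2$ per trial.

Orthogonality of the Hermite polynomials gives $\int f_0F=1$ and $\int f_0F^2\le4e^{\tau^2}\le5$. By the Cauchy–Schwarz inequality, $\int_{|z|>\sqrt d}f_0|F|\le4e^{-d/4}$. Hence $|N(\varphi)-1|\le4e^{-d/4}$, and (D.2) is within $8e^{-d/4}$ of $f_0F(\cdot,\varphi)$ in $L^1$.

Averaging $f_0F$ over $e$ gives $f_0(z)\sum_{k\le d}(\tau\cos\vartheta)^kH_k(z)/k!$. The full series equals $f_0(z-\tau\cos\vartheta)$. The omitted terms have $L^1$ norm at most $\sum_{k>d}\tau^k\le e^{-d/4}$. This proves (i).

For (ii), the conditional density is proportional to $F(z,\varphi)/N(\varphi)$. For large $d$, this varies by a factor of at most $2$ over $\varphi$. $\square$

## Appendix E. Proof of Theorem 3

*Step 1: Parameters.* Let $D$ be an integer, chosen in Step 5, and put $\alpha=D/d$ and $K=\binom{d+D}D$. Then
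$$\alpha^{-D}\le K\le(2e/\alpha)^D.$$
Let $s,n,p$ be as in the theorem, and define
$$\omega=2\pi\sqrt d,\qquad R=\frac{\sqrt d}\pi\Big(\frac\alpha{2e}\Big)^{a+2},\qquad\Gamma=e^{R^2/2},\qquad m=\lfloor s\Gamma/2\rfloor .$$
Our choices of $D$ will ensure that, for large $d$,
$$\alpha\le1/120,\qquad K^{a+1}\le e^{d/8},\qquad R\to\infty.\tag{E.1}$$
Since $R^2/2\le D\le\log K$, we have $\Gamma\le K$. Therefore $K\le m\le K^{a+1}\le n$ for large $d$.

*Step 2: The transformation.* Draw $m$ CLWE samples. Let the $j$th row of $G$ list the $K$ monomials in $x_j$ of degree at most $D$. The monomials are linearly independent and the $x_j$ have a density, so $G$ has rank $K$ almost surely. Put $g_j=\cos\varphi_j$, and generate $z_j$ from $\varphi_j$ by Lemma 4.

Under the null, the pairs $(g_j,z_j)$ are i.i.d. and independent of $G$. By Lemma 4(ii),
$$q(z_1)\le1-\frac12\inf_{y\in\mathbb R}\frac1{2\pi}\int_0^{2\pi}\big\{1-e^{-(\cos\varphi-y)^2}\big\}\,d\varphi .$$
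The right side is an absolute constant below one. So condition (a) of Lemma 3 holds with an absolute $\kappa>0$.

*Step 3: The approximate-linear structure.* Under the alternative, the variables $t_j=x_j^\top u$ are independent $N(0,1)$. Let $Q$ be the Taylor polynomial of order $D-1$ of $t\mapsto\cos\omega t$ at zero. Then $(Q(t_j))_{j\le m}\in\mathrm{col}(G)$, and
$$|\cos\omega t-Q(t)|\le\frac{|\omega t|^D}{D!}\le\Big(\frac{e\omega|t|}D\Big)^D.\tag{E.2}$$
Define
$$\Delta_j=\{\cos\omega t_j-Q(t_j)\}\,1\{|t_j|>R\},\qquad\mu_j=Q(t_j)+\Delta_j .$$
We have $e\omega R/D=(\alpha/2e)^{a+1}$. So (E.2) is at most $K^{-(a+1)}$ for $|t|\le R$, and
$$\sum_j(\mu_j-\cos\omega t_j)^2\le mK^{-2(a+1)}\le1/K.\tag{E.3}$$

Since $P(|t_j|>R)\le1/\Gamma$, the number of such indices is binomial with mean at most $s/2$. By Chebyshev's inequality, $\|\Delta\|_0\le s$ with probability $1-o(1)$.

Next, $E|t_j|^D\le\sqrt{D!}$. Together with (E.2), this gives
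$$E\|\Delta\|_1\le\frac{m\,\omega^D}{\sqrt{D!}}\le m\Big(\frac{4\pi^2e}\alpha\Big)^{D/2}\le m\alpha^{-D}\le K^{a+2}\le\sqrt n .$$
The third inequality uses $4\pi^2e<120\le1/\alpha$. As $\tau\to0$, Markov's inequality gives $\tau\|\Delta\|_1\le3\sqrt n$ with probability $1-o(1)$.

Finally, $|g_j-\cos\omega t_j|\le|e_j|$ and $E\sum_je_j^2=m/d^2$. With (E.3), this gives $\|\mu-g\|^2=o_p(m)$. Inequality (E.3) also gives $\|\mu\|^2\le4m$. So condition (c) holds.

*Step 4: The noise.* Condition on $u$ and $x_1,\dots,x_m$, which determine $G$ and $\mu$. The $z_j$ are then independent. By Lemma 4(i), the law of $z$ is within $9me^{-d/4}=o(1)$ of $N(\tau(\cos\omega t_j)_{j\le m},I_m)$. By (E.3), the latter law is within $K^{-1/2}$ of $N(\tau\mu,I_m)$. So condition (b) holds.

*Step 5: Conclusion.* Suppose that (D.1) holds for all large $d$. Then Lemma 3 yields a test that solves CLWE. Stopping each rejection sampler after $d$ trials changes its error probabilities by at most $m2^{-d}=o(1)$. Its running time is then at most
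$$K^A\le\exp\{A\alpha d\log(2e/\alpha)\},$$
where $A$ depends only on $b$ and the estimator.

Since $s\ge K$ and $\log p\lesssim d$, we have $\psi\lesssim sd/n$. The threshold in (D.1) therefore satisfies
$$\frac{\kappa\tau^2m}{36n}\gtrsim\frac\Gamma{d^2}\,\psi.\tag{E.4}$$

For (i), take $D=\lfloor\alpha_0d\rfloor$. Choose the constant $\alpha_0>0$ so small that (E.1) holds and $A\alpha_0\log(2e/\alpha_0)<c_0$. By (H1), inequality (D.1) fails for infinitely many $d$. Here $\log\Gamma\gtrsim d\gtrsim\log n$. So the right side of (E.4) exceeds $n^c\psi$ by a diverging factor for some $c>0$, which proves (i).

For (ii), put $\eta'=\eta/(2a+5)$ and $D=\lfloor d^{1-\eta'}\rfloor$. For large $d$, condition (E.1) holds and the running time is at most $\exp(d^{1-\eta'/2})$. By (H1′), inequality (D.1) fails for infinitely many $d$. Here $\log\Gamma\gtrsim d^{1-\eta+\eta'}$, while $\log n\le d$ for large $d$. So (E.4) proves (ii). $\square$

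## Appendix F. Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* Put $m=\lfloor K^\gamma/2\rfloor$ and $L=3m/s$. For large $K$ we have $K\le m\le n$ and $L\ge2$. Also
$$mL^2=9m^3/s^2\le2K^{3\gamma-2a},\qquad 3\gamma-2a<2.$$
So (H2) applies.

Given $x_1,\dots,x_m$, draw independent uniform signs $g_j$ and $\xi\sim N(0,I_m)$. Let $G$ have rows $g_jx_j^\top$, and put $z=g+\xi$ and $\tau=1$. The matrix $G$ has rank $K$ almost surely.

Under the null, $G$ is independent of $(g,z)$ by symmetry of the normal law. Given $z_1$, both signs have positive probability, so $q(z_1)<1$. The law of $(g_1,z_1)$ is fixed. Hence condition (a) of Lemma 3 holds with an absolute $\kappa>0$.

Under the alternative, put $\rho=\sqrt{v_L}\,(1-m^{-4})^{-1/2}$. Define $\Delta_j=g_j(1-U_j)$ and $\mu=\rho Gu+\Delta$. Then
$$\mu_j=g_j+\rho m^{-2}g_j\zeta_j .$$
Since $\rho^2\lesssim L\lesssim m$, we get $E\|\mu-g\|^2\lesssim m^{-2}$. This gives condition (b) and the two norm bounds in (c).

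By (3.1), $\|\Delta\|_0$ is binomial with mean at most $3m/(2L)=s/2$. So $\|\Delta\|_0\le s$ with probability $1-o(1)$. On this event,
$$\|\Delta\|_1\le2Ls=6m\le3h\sqrt n .$$
Thus (c) holds.

By Lemma 3 and (H2), inequality (D.1) fails for infinitely many $K$. Its threshold is $\kappa m/(36n)\ge ch/\sqrt n$. $\square$

*Proof of Proposition 2.* We use the Hermite expansion of Mao and Wein (2021, Lemma 6.4). Let $h_k=H_k/\sqrt{k!}$, and let $c_k=Eh_k(x_1^\top u)$ under the alternative. Given $u$, the likelihood ratio is $\prod_j\sum_kc_kh_k(x_j^\top u)$. For unit vectors $u,u'$ and $x\sim N(0,I_K)$,
$$E\,h_k(x^\top u)h_l(x^\top u')=1\{k=l\}(u^\top u')^k .$$
Hence the squared norm of the projection onto degree at most $D$ is
$$\mathcal N=\sum_{k_1+\dots+k_m\le D}E(u^\top u')^{k_1+\dots+k_m}\prod_jc_{k_j}^2,$$
where $u$ and $u'$ are independent and uniform.

We have $0\le E(u^\top u')^k\le(k/K)^{k/2}$. Also $c_0=1$, and $c_1=c_2=c_3=0$ by (3.1). Therefore
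$$1\le\mathcal N\le\exp\Big\{m\sum_{k\ge4}c_k^2(D/K)^{k/2}\Big\}.$$

Let $t=U/\sqrt{v_L}$. Then $Et^2=1$, $|t|\le2\sqrt L$, and $c_k=(1-m^{-4})^{k/2}Eh_k(t)$. For $\zeta\sim N(0,1)$, we have $H_k(t)=E_\zeta(t+i\zeta)^k$ and $E|\zeta|^k\le\sqrt{k!}$. It follows that
$$|c_k|\le2^{k-1}\big\{(2\sqrt L)^{k-2}+1\big\}\le2^k(2\sqrt L)^{k-2}.$$
Thus $c_k^2\le(16L)^k/(16L^2)$.

Since $m\ge K$, we have $L^2\le K^{1-\eta}$. For $D\le K^{\eta/3}$, this gives $16L\sqrt{D/K}\to0$. Summing the geometric series,
$$\log\mathcal N\lesssim mL^2D^2/K^2\le K^{-\eta/3}\to0.\qquad\square$$
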